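# Deep Rewiring: A short proof of the sampling theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The DEEP R algorithm of Bellec, Kappel, Maass and Legenstein trains a neural network on a fixed budget of connections. Its main theorem says that parameter updates alternated with random rewiring preserve a constrained posterior, and that no other distribution is stationary when the updates are ergodic. We give a short, self-contained proof. One identity describes an iteration of the algorithm: evaluating its sum gives invariance, and keeping a single term leads to uniqueness. The only outside tool is the Jordan decomposition of a signed measure. We also prove uniqueness for Langevin updates with frozen dormant parameters, a case that the ergodicity hypothesis does not cover.

## 1 Introduction

When memory is scarce, a network has to be sparse while it learns. DEEP R (Bellec et al., 2018) meets this requirement by removing a connection when its parameter turns negative and offering the free place to a randomly chosen connection. The justification for this rule is a sampling theorem, Theorem 2 of that paper, which identifies the stationary distribution of an idealized form of the algorithm.

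The original proof verifies invariance by a calculation with normalized conditional distributions, a prior on architectures and sums of Kronecker deltas. Uniqueness is only sketched. It is argued that all architectures can be reached, but the state of the chain also contains the parameters. The application to Langevin dynamics takes a further lemma with a long proof by factorization of conditional probabilities. We know of no later proof of the theorem.

In this article we record the law of the chain as a list of unnormalized measures, one for each architecture. After rewiring, all of them are restrictions of the same measure. Invariance then takes one line, and uniqueness takes two short paragraphs. The complete proof is in Appendix A. It uses no result of Bellec et al. and no recurrence theory of Markov chains, and it needs neither densities nor reversibility. Appendix B treats the application to Langevin dynamics and is not needed for the main theorem.

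## 2 Rewiring as a Markov chain

A network has $M$ possible connections with parameters $\theta\in\mathbb R^M$, and a budget $1\le K\le M$. A *mask* is a $K$-element subset $c$ of $\{1,\dots,M\}$, and $\chi$ is the set of masks. Put

$$
A_c=\{\theta:\ \theta_k<0\text{ for all }k\notin c\},\qquad \Omega=\bigcup_{c\in\chi}A_c,\qquad \mu=\sum_{c\in\chi}\mathbf 1_{A_c}.
$$

We call $\theta$ and $c$ *compatible* if $\theta\in A_c$. Thus $\mu(\theta)$ counts the compatible masks, and $1\le\mu\le|\chi|$ on $\Omega$. The state space consists of the compatible pairs $(\theta,c)$. All sets below are Borel.

**The rewiring chain:** For every mask $c$ we are given a parameter update that respects the constraint, that is, a Markov kernel $P_c$ on $A_c$. Bellec et al. write $\mathcal T_\theta(\cdot\mid\cdot,c)$ for $P_c$ and $\mathcal C(\theta,c)$ for $\mathbf 1_{A_c}(\theta)$. Their Algorithm 3 repeats the following step, whose kernel we denote by $\mathcal T$.

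> **Algorithm 1:** One iteration, started at $(\theta',c')$.
>
> 1. Draw $\theta$ from $P_{c'}(\theta',\cdot)$.
> 2. Draw $c$ uniformly from the $\mu(\theta)$ masks compatible with $\theta$.

A finite measure $\nu$ on the state space is a list of measures $\nu_c=\nu(\,\cdot\times\{c\})$ on the sets $A_c$. After line 1, the parameters are distributed as $\sum_{c'}\nu_{c'}P_{c'}$. Line 2 shares this measure equally among the compatible masks. Hence

$$
(\nu\mathcal T)_c=\rho|_{A_c},\qquad\text{where}\quad \rho=\frac1\mu\sum_{c'\in\chi}\nu_{c'}P_{c'}\quad\text{on }\Omega. \tag{1}
$$

The measure $\rho$ does not depend on $c$.

**The hypotheses:** Let $\pi$ be a probability measure on $\mathbb R^M$ with $\pi(A_c)>0$ for all $c$. Write $\pi_c=\pi|_{A_c}$, without renormalizing. The first hypothesis is

* **(I)** $\pi_cP_c=\pi_c$ for every $c$.

Bellec et al. also require $\pi_c/\pi(A_c)$ to be the only stationary distribution of $P_c$. We do not need this for invariance.

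Their second hypothesis is ergodicity of the parameter update. They do not define the word. Their proof is an irreducibility argument, and it takes ergodicity to include that each parameter can become negative. We spell out this meaning. Call $B\subseteq A_c$ *accessible* for $P_c$ if for every $\theta\in A_c$ there is an $n\ge1$ with $P_c^n(\theta,B)>0$. The update is *ergodic* if, for every $c$,

* **(E1)** every set of positive $\pi_c$-measure is accessible for $P_c$;
* **(E2)** for every $k\in c$, the set $A_c\cap\{\theta_k<0\}$ is accessible for $P_c$.

Condition (E1) holds, in particular, if $P_c^n(\theta,\cdot)$ converges in total variation to $\pi_c/\pi(A_c)$ for every $\theta\in A_c$. Condition (E2) follows from (E1) when $\pi$ has a positive density, as the posterior of Bellec et al. does.

## 3 Examples

Three examples with $M=2$ and $K=1$ show what the hypotheses and the conclusion mean.

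**Parameters must be able to turn negative:** Let $\pi$ be uniform on the two points $(1,-1)$ and $(-1,1)$, and let $P_c$ jump to the one that lies in $A_c$. Each $P_c$ reaches equilibrium in one step, so (I) and (E1) hold. But each point, together with its only compatible mask, is an absorbing state of $\mathcal T$. The uniqueness statement would therefore be false if ergodicity meant (E1) alone.

**Frozen parameters are not ergodic:** Let $\pi$ be the standard Gaussian, and let $P_c$ resample the coordinate in $c$ while keeping the other one fixed. Then $P_c$ never leaves the line on which it starts, so (E1) fails and $P_c$ has many stationary distributions. The Langevin update of Bellec et al. has the same property whenever $K<M$. Its uniqueness statement needs a separate argument.

**The parameter marginal is reweighted:** For the same Gaussian, the three quadrants of $\Omega$ have equal mass. The negative quadrant is compatible with both masks, so the distribution (2) below gives it probability $1/2$ and gives each of the other two probability $1/4$.

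## 4 Stationary distributions of DEEP R and soft-DEEP R

We summarize the results here and give the formal statements and proofs in the appendices.

**General parameter updates:** Under (I), the rewiring chain preserves the distribution

$$
p^*(d\theta,c)=\frac1Z\,\mathbf 1_{A_c}(\theta)\,\pi(d\theta),\qquad Z=\sum_{c\in\chi}\pi(A_c). \tag{2}
$$

If the update is ergodic, no other distribution is stationary (Theorem 1). This is Theorem 2 of Bellec et al. Their formula carries an extra constant factor $1/|\chi|$, which we drop so that the total mass is one.

**Langevin updates:** Let $\pi$ be the tempered posterior at temperature $T>0$, and let $\beta>0$. In the idealized DEEP R algorithm, $P_c$ runs the dynamics

$$
d\theta_k=\beta T\,\partial_k\log\pi(\theta)\,dt+\sqrt{2\beta T}\,dW_k\quad(k\in c),\qquad d\theta_k=0\quad(k\notin c) \tag{3}
$$

for a time $\Delta t>0$. Here too, (2) is the unique stationary distribution (Theorem 2). The case $K=M$ is the unconstrained dynamics behind soft-DEEP R.

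## 5 Discussion

**Related Work:** The sampling theorem is due to Bellec et al. (2018), who built on Kappel et al. (2015). The cancellation of $\mu$ in our invariance proof also occurs inside their calculation. The idea of moving between masks by letting connections fall dormant is theirs as well.

Algorithm 1 is a data augmentation sampler (Tanner & Wong, 1987) in which one conditional draw is replaced by a Markov step. Invariance for such hybrid samplers is a standard principle (Tierney, 1994; Qin, 2025, Section 3.3), and our invariance proof is an instance of it. Carlin & Chib (1995) and Godsill (2001) sample a model index jointly with parameters that the current model does not use. Overlapping covers of a state space appear in Madras & Randall (2002), and an overlap criterion for uniqueness appears in umbrella sampling (Thiede et al., 2016).

The Jordan decomposition argument of Lemma 1 is classical; see Attali (2026, Corollary 12) for a recent account. The sweep through all coordinates in Theorem 2 is familiar from random-scan Gibbs samplers (see Forré, 2026). Lemmas 2 and 3 are classical facts about symmetric diffusions (see Kent, 1978; Fukushima et al., 2011, Section 1.6), which we reprove for completeness.

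**Conclusions:** Both halves of the sampling theorem come from Eq. (1). Because a stationary distribution is described by one measure $\rho$, positivity passes from one mask to the next through the overlap of their regions, and no trajectory of the joint chain has to be followed. Like the original theorem, our results concern the idealized algorithm. They do not cover discretization error or the reset of reactivated parameters to zero.

## A Analysis of the rewiring chain

This appendix contains the whole proof of the main theorem. We first observe that uniqueness only requires a comparison of null sets. As usual, $p\ll\nu$ means that $p(B)>0$ implies $\nu(B)>0$.

**Lemma 1.** *Let $p$ be a stationary distribution of a Markov kernel $\mathcal T$. If $p\ll\nu$ for every stationary distribution $\nu$, then $p$ is the only one.*

*Proof.* Suppose that $\nu\ne p$ is stationary, and let $\nu-p=\sigma^+-\sigma^-$ be the Jordan decomposition. The two parts are mutually singular, and both are nonzero because their masses agree. The nonnegative measure $\sigma^+\mathcal T$ is at least $(\nu-p)\mathcal T=\nu-p$, so it is at least $\sigma^+$. It has the same mass as $\sigma^+$, so it equals $\sigma^+$. The hypothesis, applied to $\sigma^+$ after normalization, gives $\sigma^-\le p\ll\sigma^+$. This contradicts mutual singularity. ∎

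**Theorem 1** (Bellec et al., 2018, Theorem 2). *Under (I), the distribution $p^*$ of Eq. (2) is stationary for $\mathcal T$. If the parameter update is ergodic, it is the only stationary distribution.*

*Proof. Invariance.* Put $\nu_c=\pi_c$ in (1). By (I), the sum equals $\sum_{c'}\pi_{c'}=\mu\pi$. Hence $\rho=\pi$ on $\Omega$, and $(\nu\mathcal T)_c=\pi_c$. Now divide by $Z$.

*Uniqueness.* Let $\nu$ be any stationary distribution, so that $\nu_c=\rho|_{A_c}$ by (1). Keeping only the term $c'=c$ in (1), which is a measure on $A_c$, gives $\nu_cP_c\le|\chi|\,\nu_c$. By iteration,

$$
\nu_cP_c^n\le|\chi|^n\,\nu_c\qquad(n\ge1).
$$

If $\nu_c\neq0$ and $B$ is accessible for $P_c$, then $\nu_cP_c^n(B)>0$ for some $n$. Therefore

$$
\rho(A_c)>0\quad\Longrightarrow\quad\rho(B)>0\ \text{ for every }B\text{ accessible for }P_c. \tag{4}
$$

Let $c'$ arise from $c$ by exchanging a connection $k\in c$ for another one. Then $A_{c'}$ contains $A_c\cap\{\theta_k<0\}$. By (E2) and (4), $\rho(A_c)>0$ implies $\rho(A_{c'})>0$. Some mask has $\rho(A_c)>0$, and any two masks are linked by exchanges, so all masks do. Now (E1) and (4) give $\pi_c\ll\nu_c$ for every $c$. Thus $p^*\ll\nu$, and Lemma 1 applies. ∎

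**The exact condition for uniqueness:** Assume only (I) and (E1), and join two masks when $\pi(A_c\cap A_{c'})>0$. Then $p^*$ is the unique stationary distribution if and only if this graph is connected. If it is connected, the proof above works with the accessible sets $A_c\cap A_{c'}$ along its edges. If it is not, choose a component $\Gamma$ and restrict $\pi$ to $\bigcup_{c\in\Gamma}A_c$. This leaves $\pi_c$ unchanged for $c\in\Gamma$ and makes it zero for $c\notin\Gamma$. The invariance argument still applies and produces a second stationary distribution.

**The marginals:** Integrating (2) over $\theta$, or summing it over $c$, gives

$$
\boxed{\,p^*(c)=\frac{\pi(A_c)}{Z},\qquad p^*(d\theta)=\frac{\mu(\theta)}{Z}\,\pi(d\theta)\,}
$$

Here $\mu(\theta)=\binom{M-j}{K-j}$ if $\theta$ has $j\le K$ nonnegative coordinates. Section 4 of Bellec et al. identifies the parameter marginal with the posterior under the constraint. This is correct up to normalization on the set where $j=K$. On the rest of $\Omega$, the factor $\mu$ must be kept.

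## B Details to: Langevin updates

We now apply the invariance statement and Lemma 1 to the dynamics (3). The necessary facts about diffusions follow from Itô's formula and from Girsanov's theorem in the following form (Karatzas & Shreve, 1991, Sections 3.5 and 5.3). For bounded Lipschitz $b$, the law on $[0,t]$ of the solution of $dX=b(X)\,ds+dW$ has density

$$
\exp\Big(\int_0^t b(W_s)\cdot dW_s-\frac12\int_0^t|b(W_s)|^2\,ds\Big) \tag{5}
$$

with respect to the law of Brownian motion with the same starting point.

**Lemma 2.** *Let $q>0$ be a $C^2$ function on $\mathbb R^K$, and let $X$ solve $dX=\frac12\nabla\log q(X)\,dt+dW$ up to its explosion time $\zeta$. For $t>0$, the law of $X_t$ on $\{t<\zeta\}$, given $X_0=x$, has a density $p_t(x,y)>0$ with*

$$
q(x)\,p_t(x,y)=q(y)\,p_t(y,x).
$$

*Proof.* Put $h=\sqrt q$, $b=\nabla\log h$ and $U=\Delta h/(2h)$. Cut off $b$ outside a ball, apply (5) to the paths that stay in the ball, and let the radius grow. This shows that (5) is the density of the path law on $\{t<\zeta\}$. By Itô's formula, its exponent equals $\log h(W_t)-\log h(x)-\int_0^tU(W_s)\,ds$. Conditioning on the endpoint gives

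$$
q(x)\,p_t(x,y)=h(x)h(y)\,\frac{e^{-|x-y|^2/(2t)}}{(2\pi t)^{K/2}}\;\mathbb E\exp\Big(-\int_0^tU(B^{x,y}_s)\,ds\Big),
$$

where the fraction is the usual heat kernel and $B^{x,y}$ is the Brownian bridge from $x$ to $y$ in time $t$. The right side is positive. It is symmetric because the reversed bridge is a bridge from $y$ to $x$. ∎

**Theorem 2.** *Let $\pi$ have a strictly positive $C^2$ density, and let the kernels $P_c$ be given by (3). Assume that (3) does not explode, so that the algorithm is defined. Then (I) holds, and $p^*$ is the unique stationary distribution of $\mathcal T$.*

*Proof. Invariance.* Fix $c$ and write $\theta=(x,z)$, where $x$ holds the coordinates in $c$. For fixed $z$, Eq. (3) is the diffusion of Lemma 2 with $q=\pi(\cdot,z)$, run for the time $t=2\beta T\Delta t$. Thus

$$
\int q(x)\,p_t(x,y)\,dx=q(y)\int p_t(y,x)\,dx=q(y).
$$

Integrating over $z\in(-\infty,0)^{M-K}$ gives (I). By Theorem 1, $p^*$ is stationary.

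*Uniqueness.* Fix a mask $c$, a set $B\subseteq A_c$ of positive Lebesgue measure, and an initial state $(\theta,c_1)$. Put $r=|\chi|+2$, and choose a list $c_1,\dots,c_r=c$ that contains every mask. Consider the following runs of $r$ iterations:

* In iteration $i<r$, all $K$ updated parameters come out negative, and the mask $c_{i+1}$ is drawn.
* In iteration $r$, the updated parameters are arbitrary, and the mask $c$ is drawn.

Each required mask is compatible with the current parameters, so it is drawn with probability at least $1/|\chi|$. By Lemma 2, the $rK$ updated values in such runs therefore have a positive joint density on

$$
D=(-\infty,0)^{(r-1)K}\times\mathbb R^K.
$$

The final parameter vector consists of the last value assigned to each connection. This map is a coordinate projection of $D$ onto $A_c$, so the preimage of $B$ has positive Lebesgue measure by Fubini's theorem. Hence $\mathcal T^r$ gives $B\times\{c\}$ positive probability from every initial state. Every stationary distribution $\nu=\nu\mathcal T^r$ thus satisfies $p^*\ll\nu$, and Lemma 1 applies. ∎

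The invariance step proves Lemma 1 of Bellec et al. Their proof assumes a product prior and a likelihood that ignores the values of dormant parameters. Neither assumption is needed above, since the frozen values are simply held fixed.

Bellec et al. take non-explosion for granted. We finish by showing that it holds in their setting.

**Lemma 3.** *If $q$ in Lemma 2 is integrable, then $\zeta=\infty$ almost surely from every starting point.*

*Proof.* By Lemma 2, the semigroup $Q_tf(x)=\int p_t(x,y)f(y)\,dy$ is symmetric on bounded functions for $\langle f,g\rangle=\int fg\,q$. For smooth, compactly supported $f$, Itô's formula gives

$$
Q_tf=f+\int_0^tQ_sGf\,ds,\qquad Gf=\frac{\nabla\cdot(q\nabla f)}{2q}.
$$

Pair this identity with $Gf$. Since $\langle Q_sGf,Gf\rangle=\|Q_{s/2}Gf\|^2\ge0$, we get $\langle Q_tf,Gf\rangle\ge\langle f,Gf\rangle=-\frac12\int|\nabla f|^2q$ for all $t$. Pairing the identity with $f$ now yields

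$$
\langle Q_tf,f\rangle\ge\langle f,f\rangle-\frac t2\int|\nabla f|^2q .
$$

Take $f=f_0(\cdot/n)$ with $f_0(0)=1$, and let $n\to\infty$. Dominated convergence gives $\langle Q_t1,1\rangle\ge\langle1,1\rangle$, so $Q_t1=1$ almost everywhere. Since $Q_s$ has a density, every $x$ satisfies $Q_t1(x)\ge Q_sQ_t1(x)=Q_s1(x)$. The last quantity tends to $1$ as $s\downarrow0$. ∎

Under the two assumptions of Bellec et al. just mentioned, the slices $\pi(\cdot,z)$ for negative $z$ are proportional to one another. Almost all of them are integrable by Fubini's theorem, so all are, and Lemma 3 rules out explosion. For $K=M$ the only slice is $\pi$ itself, so no such assumptions are needed. In that case Theorem 2 also proves their Theorem 1 on soft-DEEP R.
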